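# Optimal Policy Identification for Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic reinforcement learning, in which a learner must find a near-best policy in a given finite class and may assume nothing about the underlying Markov decision process (MDP). We determine the number of episodes this takes on a fixed instance, including the leading constant, as the error probability tends to zero. The result covers every contextual bandit with bounded rewards. It also covers every MDP whose state distributions have no atoms, under a mild condition on the policy class. The usual change-of-measure bound turns out to be too small, by a factor that can be exponential in the horizon. The correct bound is obtained by admitting non-Markov alternatives, which form a convex set. This lets us apply the dual approach that Van Parys and Golrezaei (2020) developed for structured bandits. Our algorithm, DUET, solves the dual of the lower bound on pilot data and uses the solution both to explore and to stop. It matches the lower bound on all these instances, and its worst-case sample complexity is linear in the spanning capacity of the policy class.

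## 1. Introduction

A decision-maker often has a list of candidate policies, such as treatment protocols or pricing rules, and wants to find a good one by experiment. The states that these policies act on may be patient records or browsing histories, for which no model can be trusted. Testing each policy separately is wasteful, because one trajectory carries information about every policy that agrees with it.

This problem is known as agnostic reinforcement learning. Its worst-case difficulty has been studied since Kearns et al. (1999), notably by Jia et al. (2023). Its difficulty on a given instance is less well understood. Li et al. (2022) treat one-step problems up to logarithmic factors. To our knowledge, exact results that allow for states all require a parametric or otherwise small model class. *How many episodes does a given instance require when there is no model at all, and can one algorithm achieve this number on every instance?*

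**A convex lower bound.** The standard lower bound asks the learner to distinguish the true MDP from every MDP in which its answer is wrong. We show that this asks too little. When states never repeat, an MDP can use its current state to record the whole past without being detected. An algorithm that is correct on all MDPs must therefore also rule out environments that are not Markov. This can raise the bound by an exponential factor. It also makes the set of alternatives to each policy comparison convex.

**Following the dual of the lower bound.** For bandits with convex structure, Van Parys and Golrezaei (2020) replace the minimization over alternatives by its dual, and optimize the dual variables jointly with the exploration rates. We use their idea in two ways.

i) **Dual certificates.** The dual of our bound is jointly concave in the exploration policy and a collection of test functions. The unknown environment enters only through expectations of those functions. The dual can therefore be approximated from samples by finite convex programs.

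ii) **A test that needs no model.** Dual feasibility does not involve the unknown environment. Every feasible point gives a valid stopping rule, however poor the data used to choose it. The stopping threshold has no term for the size of the state space.

**Minimal sample complexity.** Our main results, Theorems 1 and 3, identify a constant $T^\star(P)$ such that the optimal expected number of episodes on instance $P$ is
$$(T^\star(P)+o(1))\log(1/\delta)$$
as the error probability $\delta$ tends to zero. For finding an $\varepsilon$-optimal policy in a class $\Pi$ with horizon $H$, the same algorithm never uses more than $O(\kappa H^2\varepsilon^{-2}\log(|\Pi|/\delta))$ episodes. Under our condition on the class, $\kappa$ is the spanning capacity of Jia et al. (2023).

## 2. Related Work

Max–min characterizations of sequential experiments go back to Chernoff (1959), and to Graves and Lai (1997) for regret. Garivier and Kaufmann (2016) attain the bound for best-arm identification. Degenne and Koolen (2019) allow several correct answers, and our lower bound uses their argument with a least favorable mixture. Nonparametric bandits without states are treated through duality by Honda and Takemura (2010) and Agrawal et al. (2020). Kato and Ariu (2021) add contexts under parametric assumptions.

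For tabular MDPs, Al Marjani and Proutiere (2021) observe that the lower bound is a nonconvex program and track a relaxation of it. Further instance-dependent bounds for tabular and linear MDPs appear in Wagenmaker and Jamieson (2022), Al-Marjani et al. (2023) and Narang et al. (2024). Dong and Ma (2023) and Wagenmaker and Foster (2023) attain exact regret constants for general model classes with controlled covering numbers. Our model class has no such control. The instance-dependent analysis closest to our setting is that of Li et al. (2022). We improve on it by giving the exact constant and allowing any horizon, although their guarantees hold at every confidence level.

Jia et al. (2023) show that the spanning capacity governs the worst case when a simulator is available. They also show that it does not suffice for online learning in general. We find that it does suffice for the policy classes considered here.

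Several of our tools come from elsewhere. The linear representation of policies is the sequence form of von Stengel (1996), and trajectory trees are due to Kearns et al. (1999). Hiding information in a continuous variable is the idea behind the hardness of conditional independence testing (Shah and Peters 2020). The recent preprint arXiv:2612.15875 gives another setting in which exact validity prevents a test from reaching the usual information rate. The duality between betting and relative entropy is developed by Grünwald et al. (2024) and Larsson et al. (2025). Betting on off-policy estimators is due to Karampatziakis et al. (2021) and Waudby-Smith et al. (2024). Our fallback policy is a sequential form of normalized maximum likelihood (Shtarkov 1987, Liu et al. 2024).

## 3. Agnostic Policy Identification Problems

**Setup.** An episode has $H$ steps. The action set $\mathcal A$ is finite, and the state spaces $\mathcal S_1,\dots,\mathcal S_H$ are standard Borel. A trajectory is $\tau=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ with $r_h\in[0,1]$. Its return is $R(\tau)=\sum_h r_h$, and $\mathcal T$ is the set of all trajectories. We group the observations into *outcomes*
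$$y_0=s_1,\qquad y_h=(r_h,s_{h+1})\ \text{ for } 0<h<H,\qquad y_H=r_H,$$
and write $\tau_h=(y_0,a_1,\dots,a_h,y_h)$.

An *environment* $Q$ consists of a law $Q_0(dy_0)$ and kernels $Q_h(dy_h\mid\tau_{h-1},a_h)$. It is an *MDP* if each $Q_h$ depends only on $(s_h,a_h)$. We identify $Q$ with the measure on $\mathcal T$ obtained by composing its kernels with counting measure on the actions. This measure has mass $|\mathcal A|^H$. The set of all environments is $\mathcal E$.

A *design* $\mu$ is a rule for acting during one episode, given by kernels $\mu_h(a\mid\tau_{h-1})$. We identify it with the function
$$\mu(\tau)=\prod_{h=1}^H\mu_h(a_h\mid\tau_{h-1}).$$
Running $\mu$ in $Q$ produces a trajectory with law $\mu Q$, the measure with density $\mu$ with respect to $Q$. The uniform design is $u\equiv|\mathcal A|^{-H}$.

The learner is given a finite class $\Pi$ of at least two policies, each a sequence of measurable maps $\pi_h:\mathcal S_h\to\mathcal A$. Viewed as a design, a policy is a function $\pi(\tau)\in\{0,1\}$. Its value $V^\pi(Q)=\int\pi R\,dQ$ is linear in $Q$. We fix $\varepsilon\in[0,1)$ and call $\hat\pi\in\Pi$ *$\varepsilon$-optimal* in $Q$ if $V^{\hat\pi}(Q)\ge\max_{\pi\in\Pi}V^\pi(Q)-\varepsilon$.

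**Sample complexity.** Before each episode, an algorithm chooses a design using the earlier episodes and its own randomness. The design need not belong to $\Pi$. After a random number $N$ of episodes, the algorithm stops and returns a policy in $\Pi$.

**Definition 1 (Correct Algorithms).** An algorithm is *$\delta$-correct* on a set of environments if, in each of them, the probability that it stops and returns a policy that is not $\varepsilon$-optimal is at most $\delta$.

Agnostic learning requires $\delta$-correctness on all MDPs. We consider families of algorithms indexed by $\delta$, and study $\mathbb E_P[N]$ at a fixed instance $P$ as $\delta\to0$.

### 3.1. Examples

**Example 1 (Contextual bandits).** When $H=1$, every environment is an MDP. The context distribution and the conditional reward distributions are arbitrary.

**Example 2 (Continuous states).** The states lie in $\mathbb R^d$, and the initial law and the transitions have densities. Neither the densities nor the mean rewards need to be smooth.

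**Example 3 (Partial observation).** If $s_h$ is a noisy measurement of a hidden state, the observed process is in general not an MDP. It is still an environment in $\mathcal E$.

## 4. Sample Complexity Lower Bound

For distinct policies $\hat\pi$ and $\pi$, let
$$\mathrm{Alt}(\hat\pi,\pi)=\{Q\in\mathcal E:\ V^\pi(Q)\ge V^{\hat\pi}(Q)+\varepsilon\}.$$
These are the environments in which $\pi$ challenges the answer $\hat\pi$. They need not be Markov. Define
$$\Gamma(P)=\max_{\hat\pi\in\Pi}\ \sup_\mu\ \min_{\pi\ne\hat\pi}\ \inf_{Q\in\mathrm{Alt}(\hat\pi,\pi)}\mathrm{KL}(\mu P\,\|\,\mu Q),\qquad T^\star(P)=\frac1{\Gamma(P)}. \tag{1}$$

Two states of $\mathcal S_h$ lie in the same *cell* if each policy in $\Pi$ acts the same way in both. There are finitely many cells.

**Assumption 1.** Every cell is infinite. Moreover, the law of $s_1$ under $P_0$ and the law of $s_{h+1}$ under each $P_h(\cdot\mid\tau_{h-1},a_h)$ have no atoms.

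Example 2 satisfies the assumption when, for instance, every cell has nonempty interior.

**Theorem 1 (Lower Bound).** *Let $P\in\mathcal E$, and suppose that one of the following holds:*

*(a) the algorithms are $\delta$-correct on $\mathcal E$;*

*(b) the algorithms are $\delta$-correct on all MDPs, and Assumption 1 holds.*

*Then*
$$\liminf_{\delta\to0}\frac{\mathbb E_P[N]}{\log(1/\delta)}\ge T^\star(P).$$

The proof is in Appendix C. Part (a) covers every contextual bandit.

For part (b), take a non-Markov alternative $Q$ and sample many complete trees of trajectories from it. After a harmless relabeling, all states in this forest are distinct, so the forest is an MDP. Its policy values are close to those of $Q$. A learner cannot tell it from $Q$ until it enters the same tree twice.

### 4.1. Comparison with Earlier Bounds

Let $T_{\mathrm{Markov}}(P)$ be defined as in (1) with $Q$ restricted to MDPs. This is the constant given by the standard change of measure.

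**Proposition 1 (The Markov Bound Is Not Attainable).** *For every $H$ and every $\varepsilon\in(0,1/3]$, there are a class $\Pi$ and an MDP $P$ that satisfy Assumption 1 and have*
$$T_{\mathrm{Markov}}(P)\le\frac{4H^2}{\varepsilon^2},\qquad T^\star(P)\ge\frac{2^H-1}{4\varepsilon^2}.$$

To bound $T^\star$ from above, let $\kappa$ be the largest number of distinct trajectories that the policies in $\Pi$ can produce in a deterministic environment. Clearly $\kappa\le\min(|\Pi|,|\mathcal A|^H)$.

The spanning capacity of Jia et al. (2023) is the largest number of state–action pairs that $\Pi$ can reach at one step of a deterministic MDP. It is at most $\kappa$. If every cell is infinite, the two are equal, because the nodes of a deterministic environment can be given distinct states without changing their cells.

**Proposition 2 (A Covering Design).** *There is a design $\mu^\circ$ with $\mu^\circ\ge\pi/\kappa$ for every $\pi\in\Pi$. If $\Delta\ge0$ is the difference between the two largest policy values in $P$, then*
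$$T^\star(P)\le\frac{2\kappa H^2}{(\varepsilon+\Delta)^2}.$$

Both propositions are proved in Appendix E. When $\varepsilon=\Delta=0$, the instance $P$ is itself an alternative to every answer, and $T^\star(P)=\infty$. In all other cases $T^\star(P)$ is finite.

## 5. Main Ideas Behind the Algorithm

### 5.1. Why We Avoid the Primal Problem

The usual way to attain a bound like (1) is to estimate the model, solve the program at the estimate, and stop by a likelihood ratio test. The threshold of that test grows with the dimension of the model. Here the dimension is infinite, and under Assumption 1 no state is ever seen twice. We need a way to reject a whole set $\mathrm{Alt}(\hat\pi,\pi)$ that does not depend on the accuracy of an estimate. A dual feasible point provides one.

### 5.2. Dual Representation of the Lower Bound

For a bounded measurable function $\varphi$ on $\mathcal T$, define
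$$U(\varphi)=\sup_{y_0}\sum_{a_1}\sup_{y_1}\cdots\sum_{a_H}\sup_{y_H}\varphi(\tau). \tag{2}$$
Lemma 2 in Appendix A shows that $U(\varphi)=\sup_{Q\in\mathcal E}\int\varphi\,dQ$. Given an answer $\hat\pi$, we write $g_\pi=(\hat\pi-\pi)R$. Thus $Q\in\mathrm{Alt}(\hat\pi,\pi)$ exactly when $\int g_\pi\,dQ+\varepsilon\le0$.

**Definition 2 (Certificates).** A *certificate* $c$ consists of an answer $\hat\pi$, a design $\mu$, and, for each $\pi\ne\hat\pi$, a measurable function $f_\pi$ and a number $\lambda_\pi\ge0$. We require $\mu/B\le f_\pi\le B\mu$ for some finite $B$, and
$$U(f_\pi-\lambda_\pi g_\pi)\le1+\lambda_\pi\varepsilon. \tag{3}$$
The *growth* of the certificate under $P$ is
$$\mathrm{Dual}(c,P)=\min_{\pi\ne\hat\pi}\int\mu\log\frac{f_\pi}{\mu}\,dP, \tag{4}$$
where the integrand is zero if $\mu=0$.

The function (4) is the counterpart of the dual function of Van Parys and Golrezaei (2020), and (3) takes the place of their dual cone. As in their work, the objective is jointly concave in the exploration variable $\mu$ and the dual variables.

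**Lemma 1 (Weak Duality).** *For every certificate and every $Q\in\mathrm{Alt}(\hat\pi,\pi)$,*
$$\int f_\pi\,dQ\le1\qquad\text{and}\qquad\int\mu\log\frac{f_\pi}\mu\,dP\le\mathrm{KL}(\mu P\,\|\,\mu Q).$$

Appendix A gives $\mathcal T$ a compact metric under which $R$ and all $\pi\in\Pi$ are continuous. We call a design *regular* if its kernels are continuous and strictly positive. A certificate is *regular* if its design is regular and each $f_\pi$ is continuous.

**Theorem 2 (Lower Bound, Dual Formulation).** *For every $P\in\mathcal E$,*
$$\Gamma(P)=\sup_c\mathrm{Dual}(c,P)<\infty,$$
*and the supremum may be restricted to regular certificates. Moreover, for each $\hat\pi$ there are probability weights $(w_\pi)_{\pi\neq\hat\pi}$ and environments $Q^\pi\in\mathrm{Alt}(\hat\pi,\pi)$ such that*
$$\sum_{\pi:\,w_\pi>0}w_\pi\,\mathrm{KL}(\mu P\,\|\,\mu Q^\pi)\le\Gamma(P)\qquad\text{for every design }\mu. \tag{5}$$

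The dual variables have a familiar statistical meaning.

**Proposition 3 (Certificates Are Bets on Off-Policy Estimators).** *For a regular certificate and each $\pi\ne\hat\pi$, there are continuous functions $b_h(\tau_{h-1},a)$ such that*
$$\frac{f_\pi}\mu\le1+\lambda_\pi\Big(\frac{g_\pi}\mu+\varepsilon\Big)+\sum_{h=1}^H\Big(b_h(\tau_{h-1},a_h)-\sum_a\mu_h(a\mid\tau_{h-1})\,b_h(\tau_{h-1},a)\Big). \tag{6}$$
*Conversely, if $f_\pi/\mu$ is positive and equals an expression of this form, then (3) holds.*

The ratio $g_\pi/\mu$ is the importance sampling estimate of $V^{\hat\pi}-V^\pi$. The sum in (6) consists of control variates of the kind used in doubly robust estimation (Jiang and Li 2016). Theorems 1 and 2 therefore say that, asymptotically, no test improves on the best bet on such an estimator. Lemma 1, Theorem 2 and Proposition 3 are proved in Appendix B.

## 6. Dual Episodic Test (DUET)

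DUET solves the dual over step functions. For each $k\ge1$, fix a finite Borel partition of every outcome space. Each part must keep the state within one cell, and the diameters of the parts must tend to zero as $k\to\infty$. A *block* of level $k$ is a set of trajectories specified by an action sequence and one part of each outcome space. Let $K_k$ be the number of blocks, and let $g^k_\pi$ be the function that equals the infimum of $g_\pi$ on each block.

Put $L=\log(2/\delta)$. Let $\mathcal C_k$ be the set of tuples $(\hat\pi,\mu,(f_\pi,\lambda_\pi)_\pi)$ with $\lambda_\pi\ge0$ in which the kernels of $\mu$ and the functions $f_\pi$ depend on the outcomes only through their parts, and
$$\mu/L\le f_\pi\le L\mu,\qquad U(f_\pi-\lambda_\pi g^k_\pi)\le1+\lambda_\pi\varepsilon. \tag{7}$$
Since $g^k_\pi\le g_\pi$, every element of $\mathcal C_k$ is a certificate. Finally, set
$$n_0=\big\lceil12\kappa H^2\varepsilon^{-2}\log(4|\Pi|/\delta)\big\rceil\ \text{ if }\varepsilon>0,\qquad n_0=\lceil L^2\rceil\ \text{ if }\varepsilon=0.$$

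> **Algorithm 1: DUal Episodic Test (DUET)**
>
> **Input.** The class $\Pi$, the accuracy $\varepsilon$ and the error probability $\delta$. Let $k$ be the largest level with $K_k\le L^{1/8}$. If there is none, go to the fallback.
>
> - **Pilot.** Run the uniform design for $\lceil L^{3/4}\rceil$ episodes. Let $\hat P$ be $|\mathcal A|^H$ times their empirical distribution.
> - **Dual update.** Choose $c=(\hat\pi,\mu,(f_\pi,\lambda_\pi)_\pi)$ to maximize $\mathrm{Dual}(c,\hat P)$ over $\mathcal C_k$, up to an error of $1/L$.
> - **Information test.** Run $\mu$ for at most $n_0$ episodes $\tau^1,\tau^2,\dots$. Stop and return $\hat\pi$ at the first $t$ for which
> $$\min_{\pi\ne\hat\pi}\ \sum_{i=1}^t\log\frac{f_\pi(\tau^i)}{\mu(\tau^i)}\ge L. \tag{8}$$
> - **Fallback.** If the test has not stopped, use importance sampling under $\mu^\circ$, as described below.

**Dual update.** Fix $\hat\pi$. The partial products of $\mu$ satisfy linear flow constraints. The constraint on $U$ in (7) becomes linear once we add a variable for each node of the finite recursion (2). The dual update thus consists of $|\Pi|$ convex programs, each of size polynomial in $|\Pi|$, $H$ and $K_k$. They depend on the pilot only through its block counts.

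**Information test.** The left side of (8) is $t$ times the growth of $c$, estimated from the test episodes. By Lemma 1, each sum is the logarithm of a nonnegative supermartingale under every environment in the corresponding alternative set. A poor pilot can therefore delay the algorithm, but it cannot raise the error probability.

**Fallback.** We estimate $V^\pi$ by averaging $\pi R/\mu^\circ$ over fresh episodes of $\mu^\circ$. If $\varepsilon>0$, we use $n_0$ episodes and return the empirically best policy. If $\varepsilon=0$, we proceed in rounds $j=1,2,\dots$, where round $j$ uses
$$m_j=\big\lceil3\kappa H^24^j\log(2|\Pi|8^j/\delta)\big\rceil$$
fresh episodes. We return a policy as soon as its estimate in some round exceeds all the others by more than $2^{1-j}$.

We can now state the guarantee for DUET.

**Theorem 3 (Sample Complexity of DUET).** *DUET is $\delta$-correct on $\mathcal E$, and for every $P\in\mathcal E$,*
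$$\limsup_{\delta\to0}\frac{\mathbb E_P[N]}{\log(1/\delta)}\le T^\star(P).$$
*If $\varepsilon>0$, then in addition $N\le3n_0$ on every run.*

The proof is in Appendix D. Together with Theorem 1, it shows that DUET is asymptotically optimal among agnostic algorithms on every contextual bandit and on every MDP that satisfies Assumption 1. Among algorithms that do not assume the Markov property, it is optimal on every instance.

**Remark 1 (Worst Case).** Jia et al. (2023) prove a worst-case lower bound of order $\varepsilon^{-2}\log(1/\delta)$ times the spanning capacity. When all cells are infinite, the bound $3n_0$ matches it up to the term $\log|\Pi|$ and the factor $H^2$. The latter arises because our returns range over $[0,H]$.

## 7. Concluding Remarks

We have determined the leading constant in the instance-dependent sample complexity of agnostic policy identification. When states do not repeat, the Markov property gives an agnostic learner no first-order advantage. The relevant sets of alternatives are then convex, and the dual of the lower bound supplies both the experiment and the test.

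Two limitations remain. First, the constant is reached only as $\delta\to0$, and our partitions make that convergence slow. Because any certificate is safe to use, better function classes can replace them without affecting correctness. Second, for MDPs with atoms and $H\ge2$, Theorem 3 still holds, but an algorithm that exploits repeated states may do better. It would be interesting to describe the transition between $T^\star$ and $T_{\mathrm{Markov}}$ on large finite state spaces.

## Appendix A. Topological Properties of Environments and Designs

We use three classical facts.

- **Borel isomorphism** (Kechris 1995). Every standard Borel space is Borel isomorphic to a finite set, to $\{0\}\cup\{1/n:n\ge1\}$, or to $[0,1]$.
- **Minimax** (Sion 1958). Let $Z$ and $X$ be convex subsets of topological vector spaces, with $Z$ compact. If $\Phi(z,x)$ is continuous and convex in $z$, and continuous and concave in $x$, then $\min_z\sup_x\Phi=\sup_x\min_z\Phi$.
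- **Variational formula** (Dupuis and Ellis 1997). For probability measures $\alpha,\beta$ on a compact metric space,
$$\mathrm{KL}(\alpha\|\beta)=\sup_\varphi\Big\{\int\varphi\,d\alpha+1-\int e^\varphi d\beta\Big\}. \tag{9}$$
The supremum may be taken over continuous functions or over bounded measurable functions.

Each cell is a standard Borel space, so the first fact gives it a compact metric with the same Borel sets. We view $\mathcal S_h$ as the disjoint union of its cells, and give the rewards their usual metric. Then $\mathcal T$ is a compact metric space on which $R$ and all $\pi\in\Pi$ are continuous. This construction does not depend on $P$. Measures carry the weak topology.

**Lemma 2 (Properties of Environments and Designs).**

1. *The set $\mathcal E$ is convex and compact.*
2. *For bounded measurable $\varphi$, we have $U(\varphi)=\sup_{Q\in\mathcal E}\int\varphi\,dQ$. The supremum may be restricted to deterministic environments.*
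3. *For $\pi\ne\hat\pi$, there is an environment $Q^\circ$ with $V^\pi(Q^\circ)-V^{\hat\pi}(Q^\circ)=1$.*
4. *The regular designs form a convex set. For each $P\in\mathcal E$, every design is a $P$-almost everywhere limit of regular designs.*

*Proof.* (1) A nonnegative measure $Q$ on $\mathcal T$ is an environment exactly when $uQ$ is a probability law under which each $a_h$ is uniform and independent of $\tau_{h-1}$. Necessity is immediate, and sufficiency follows by disintegration. These conditions say that $\int u\,dQ=1$ and
$$\int\psi(\tau_{h-1})\big(\mathbb 1\{a_h=a\}-1/|\mathcal A|\big)\,dQ=0$$
for all $h$, all $a$ and all continuous $\psi$. They are linear and weakly closed. The nonnegative measures of a given mass on $\mathcal T$ form a compact set, so the claim follows.

(2) Integrate out $y_H,a_H,\dots,a_1,y_0$ in this order, bounding each integral over an outcome by a supremum. This gives $\int\varphi\,dQ\le U(\varphi)$. Conversely, for each action string $(a_1,\dots,a_h)$, choose a near-maximizing $y_h$ in (2), given the choices already made along that string. These finitely many choices define a deterministic environment whose integral is arbitrarily close to $U(\varphi)$.

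(3) Choose $h$ and $s$ with $\pi_h(s)\ne\hat\pi_h(s)$. Let $Q^\circ$ always emit $s_h=s$, pay $r_h=\mathbb 1\{a_h=\pi_h(s)\}$, and pay nothing at the other steps.

(4) Write $\mu^{\le h}$ for the product of the first $h$ kernels of $\mu$. Take a convex combination of the partial products of two regular designs. The ratios of consecutive combined products are continuous positive kernels, and they sum to one over the last action. Their product is the convex combination of the two designs.

For the second claim, approximate each kernel by continuous maps into $\mathbb R^{\mathcal A}$, in $L^1$ of the marginal of $P$ on $\tau_{h-1}$. Project these maps onto the simplex and mix in a vanishing amount of the uniform law. A subsequence converges almost everywhere. ∎

In particular, each set $\mathrm{Alt}(\hat\pi,\pi)$ is nonempty, convex and compact.

## Appendix B. Duality Results

### B.1. Proof of Lemma 1

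By Lemma 2(2) and (3),
$$\int f_\pi\,dQ\le1+\lambda_\pi\Big(\varepsilon+\int g_\pi\,dQ\Big)\le1.$$
For the second claim, apply (9) to $\alpha=\mu P$ and $\beta=\mu Q$. Take $\varphi=\log(f_\pi/\mu)$ where $\mu>0$, and $\varphi=0$ elsewhere. ∎

### B.2. Proof of Theorem 2

Fix $\hat\pi$. Let $\Gamma_{\hat\pi}$ be the corresponding term of the maximum in (1). Let $\gamma$ be the supremum of the growth over regular certificates with answer $\hat\pi$. By Lemma 1, every certificate with this answer has growth at most $\Gamma_{\hat\pi}$.

With $\theta=(1-\varepsilon)/(1+H)$, the environment $\theta P+(1-\theta)Q^\circ$ belongs to $\mathrm{Alt}(\hat\pi,\pi)$. Hence
$$\gamma\le\Gamma_{\hat\pi}\le\log(1/\theta)<\infty.$$
It now suffices to prove (5) with $\gamma$ on its right side, since that also gives $\Gamma_{\hat\pi}\le\gamma$.

**A saddle function.** Let $Z$ be the set of tuples $(w_\pi,\nu_\pi)_{\pi\ne\hat\pi}$ in which $w$ is a probability vector and $\nu_\pi=w_\pi Q^\pi$ for some $Q^\pi\in\mathrm{Alt}(\hat\pi,\pi)$. This set is convex and compact. Let $X$ be the convex set of tuples $(\mu,(f_\pi)_\pi)$ with $\mu$ regular and each $f_\pi$ continuous and positive. Define
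$$\Phi=\sum_{\pi\ne\hat\pi}\Big[w_\pi\Big(\int\mu\log\frac{f_\pi}\mu\,dP+1\Big)-\int f_\pi\,d\nu_\pi\Big].$$
It is affine and continuous on $Z$. It is concave on $X$, and continuous there in the supremum norm.

**Its max–min value is at most $\gamma$.** Fix a point of $X$, and let
$$\sigma_\pi=\max\Big\{\int f_\pi\,dQ:\ Q\in\mathrm{Alt}(\hat\pi,\pi)\Big\}>0.$$
Since $1-\sigma\le-\log\sigma$,
$$\min_Z\Phi=\min_\pi\Big[\int\mu\log\frac{f_\pi}\mu\,dP+1-\sigma_\pi\Big]\le\min_\pi\int\mu\log\frac{f_\pi}{\sigma_\pi\mu}\,dP. \tag{10}$$
The minimax theorem on $\mathcal E\times[0,\infty)$ and Lemma 2(2) give
$$\sigma_\pi=\max_{Q\in\mathcal E}\ \inf_{\lambda\ge0}\Big[\int(f_\pi-\lambda g_\pi)\,dQ-\lambda\varepsilon\Big]=\inf_{\lambda\ge0}\big[U(f_\pi-\lambda g_\pi)-\lambda\varepsilon\big].$$
For any $\sigma'>\sigma_\pi$, there is therefore a $\lambda\ge0$ such that $(f_\pi/\sigma',\lambda/\sigma')$ satisfies (3). Letting $\sigma'\downarrow\sigma_\pi$ for each $\pi$ shows that the right side of (10) is at most $\gamma$.

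**A least favorable mixture.** By the minimax theorem, some point $(w_\pi,w_\pi Q^\pi)_\pi$ of $Z$ satisfies $\sup_X\Phi\le\gamma$. Substitute $f_\pi=\mu e^{\varphi_\pi}$ and maximize over continuous $\varphi_\pi$. By (9),
$$\sum_{\pi:\,w_\pi>0}w_\pi\,\mathrm{KL}(\mu P\|\mu Q^\pi)\le\gamma\qquad\text{for every regular }\mu. \tag{11}$$

Taking $\mu=u$ shows that, whenever $w_\pi>0$, we have $P\ll Q^\pi$ and
$$\ell_\pi:=\log\frac{dP}{dQ^\pi}\in L^1(P).$$
Consequently, every design satisfies
$$\mathrm{KL}(\mu P\|\mu Q^\pi)=\int\mu\,\ell_\pi\,dP. \tag{12}$$
Designs take values in $[0,1]$. Lemma 2(4) and dominated convergence thus extend (11) to all designs. ∎

### B.3. Proof of Proposition 3

For a continuous function $\varphi$, define the partial values of (2) by $U_0=U(\varphi)$ and
$$U_h(\tau_{h-1},a_h)=\max_{y_h}\sum_{a_{h+1}}\cdots\sum_{a_H}\max_{y_H}\varphi(\tau).$$
They are continuous, and along every trajectory
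$$\varphi\le U_H,\qquad\sum_aU_h(\tau_{h-1},a)\le U_{h-1}. \tag{13}$$

Take $\varphi=f_\pi-\lambda_\pi g_\pi$ and $b_h=U_h/\mu^{\le h}$, with $b_0=U_0$. Write $\bar b_h=\sum_a\mu_h(a\mid\tau_{h-1})b_h(\tau_{h-1},a)$. By (13), $\bar b_h\le b_{h-1}$. By (3), $b_0\le1+\lambda_\pi\varepsilon$. Hence
$$\frac\varphi\mu\le b_H=b_0+\sum_h(b_h-b_{h-1})\le1+\lambda_\pi\varepsilon+\sum_h(b_h-\bar b_h),$$
which is (6).

Conversely, each term $b_h-\bar b_h$ has mean zero under $\mu Q$ for every $Q\in\mathcal E$. Equality in (6) therefore gives $\int(f_\pi-\lambda_\pi g_\pi)\,dQ=1+\lambda_\pi\varepsilon$ for all $Q$. Lemma 2(2) yields (3). ∎

## Appendix C. Proof of Theorem 1: The Lower Bound

Let the algorithm continue with the uniform design after it stops, so that all episodes $\tau^1,\tau^2,\dots$ are defined. Let $E_n(\hat\pi)$ be the event that it stops within $n$ episodes and returns $\hat\pi$.

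### C.1. Simulating an Environment by MDPs

Fix kernels for an environment $Q$. Let $G_Q$ be the set of trajectories on which $s_1$ is not an atom of $Q_0$, and no $s_{h+1}$ is an atom of its law under $Q_h(\cdot\mid\tau_{h-1},a_h)$. This set is measurable, because the mass that a kernel assigns to a point is jointly measurable in the conditioning variable and the point.

Each law has at most countably many atoms. Under Assumption 1, it follows that
$$P(\mathcal T\setminus G_Q)=0. \tag{14}$$

**Lemma 3 (Simulation).** *Suppose that every cell is infinite and that the algorithm is $\delta$-correct on all MDPs. If $\hat\pi$ is not $\varepsilon$-optimal in $Q\in\mathcal E$, then for every $n$,*
$$\mathrm{Prob}_Q\big[E_n(\hat\pi),\ \tau^1,\dots,\tau^n\in G_Q\big]\le\delta.$$

*Proof.* **A random forest.** A trajectory tree has one node for each action string $(a_1,\dots,a_h)$ with $0\le h\le H$. Its root carries an outcome drawn from $Q_0$. Given all shallower nodes, the nodes at depth $h$ carry independent outcomes. Each is drawn from $Q_h$, conditioned on the history along its own path. Running a design $\mu$ down a fresh tree produces a trajectory with law $\mu Q$.

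Draw $M$ independent trees. Call a node *repeated* if another node at the same depth of the forest carries the same state. If $X$ and $Y$ are independent random variables, then almost surely $X=Y$ only when $X$ is an atom of its own law. Apply this fact to each pair of nodes at a given depth, conditionally on the shallower nodes. Almost surely, no trajectory through a repeated node belongs to $G_Q$.

**Turning the forest into an MDP.** Give each repeated node a new state in the same cell, different from all other states at its depth. This is possible because cells are infinite. It can be done measurably by taking the first unused point of a fixed infinite sequence of distinct points in the cell.

Each state at a given depth now identifies at most one node. Define an MDP $Q^M$ that starts at a uniformly chosen root and then moves deterministically down the relabeled tree. On states outside the forest, use any fixed kernel.

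Relabeling changes neither the rewards nor the actions taken by policies in $\Pi$. Thus $V^\pi(Q^M)$ is an average of $M$ independent returns in $[0,H]$, each with mean $V^\pi(Q)$. With probability tending to one as $M\to\infty$, the policy $\hat\pi$ is not $\varepsilon$-optimal in $Q^M$. Averaging over the forest and using correctness,
$$\mathrm{Prob}\big[E_n(\hat\pi)\text{ in }Q^M\big]\le\delta+o(1). \tag{15}$$

**Coupling.** Run a second copy of the algorithm on the original forest, with the same internal randomness and the same sequence of trees. The first $n$ trees are distinct with probability at least $1-n^2/M$. Given this event, the first $n$ episodes of the second copy are distributed exactly as in $Q$.

If these episodes all lie in $G_Q$, they pass through no repeated node, and the two runs coincide. The left side of (15) is therefore at least
$$(1-n^2/M)\ \mathrm{Prob}_Q\big[E_n(\hat\pi),\ \tau^1,\dots,\tau^n\in G_Q\big].$$
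Let $M\to\infty$. ∎

### C.2. Change of Measure

Fix $\hat\pi$, and take $w_\pi$, $Q^\pi$ and $\ell_\pi$ from Appendix B.2. Consider a policy $\pi$ with $w_\pi>0$. For $\theta\in(0,1)$, let
$$Q=(1-\theta)Q^\pi+\theta Q^\circ.$$
Since $\varepsilon<1$, the answer $\hat\pi$ is not $\varepsilon$-optimal in $Q$. Moreover, $Q\ge(1-\theta)e^{-\ell_\pi}P$ as measures.

Given the internal randomness of the algorithm, the first $n$ episodes in $Q$ have law $\prod_t\mu^t(\tau^t)\,Q(d\tau^t)$. Here $\mu^t$ is the design chosen for episode $t$, and it is the same function of the past in every environment. Hence every event $B$ determined by these episodes and the internal randomness satisfies
$$\mathrm{Prob}_Q[B]\ge(1-\theta)^n\,\mathbb E_P\Big[\mathbb 1_B\exp\Big(-\sum_{t\le n}\ell_\pi(\tau^t)\Big)\Big].$$

In case (a), take $B=E_n(\hat\pi)$ and use correctness in $Q$. In case (b), intersect this event with $\{\tau^1,\dots,\tau^n\in G_Q\}$, and use Lemma 3 and (14). In both cases, letting $\theta\downarrow0$ gives
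$$\mathbb E_P\Big[\mathbb 1_{E_n(\hat\pi)}\exp\Big(-\sum_{t\le n}\ell_\pi(\tau^t)\Big)\Big]\le\delta.$$

Put $\ell=\sum_{\pi:\,w_\pi>0} w_\pi\ell_\pi$ and $S_n=\sum_{t\le n}\ell(\tau^t)$. By convexity of the exponential, $\mathbb E_P[\mathbb 1_{E_n(\hat\pi)}e^{-S_n}]\le\delta$. Writing $\Gamma=\Gamma(P)$, we obtain for every $\eta>0$
$$\mathrm{Prob}_P[E_n(\hat\pi)]\le\delta e^{n(\Gamma+\eta)}+\mathrm{Prob}_P[S_n>n(\Gamma+\eta)]. \tag{16}$$

### C.3. Completing the Proof

By (5) and (12), each increment of $S_n$ has conditional mean at most $\Gamma$. Given $\zeta>0$, choose $b$ with $\int|\ell|\,\mathbb 1\{|\ell|>b\}\,dP\le\zeta$, and split $\ell$ according to whether $|\ell|\le b$.

After subtracting conditional means, the bounded part of $S_n$ is a martingale with $L^2$ norm at most $b\sqrt n$. The other part has $L^1$ norm at most $2n\zeta$, because every design is bounded by one. Markov's inequality gives
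$$\mathrm{Prob}_P[S_n>n(\Gamma+\eta)]\le\frac{b/\sqrt n+2\zeta}{\eta}.$$
Since $\zeta$ is arbitrary, this probability tends to zero as $n\to\infty$, uniformly over algorithms.

Now take $n=\lfloor\log(1/\delta)/(\Gamma+2\eta)\rfloor$. Both terms in (16) vanish as $\delta\to0$. Summing over the finitely many answers shows that $\mathrm{Prob}_P[N\le n]\to0$. Therefore
$$\liminf_{\delta\to0}\frac{\mathbb E_P[N]}{\log(1/\delta)}\ge\frac1{\Gamma+2\eta}.$$
Let $\eta\downarrow0$. ∎

## Appendix D. Proof of Theorem 3: Sample Complexity of DUET

### D.1. The Fallback

By Proposition 2, the variable $\pi R/\mu^\circ$ lies in $[0,\kappa H]$. In any environment it has mean $V^\pi\le H$, so its second moment is at most $\kappa H^2$. For $0<x\le1$, Bernstein's inequality shows that an average of $m$ copies errs by more than $x$ with probability at most
$$2\exp\big(-mx^2/(3\kappa H^2)\big).$$

Suppose $\varepsilon>0$. Taking $m=n_0$ and $x=\varepsilon/2$, all estimates are accurate to $\varepsilon/2$ with probability at least $1-\delta/2$. The returned policy is then $\varepsilon$-optimal.

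Suppose $\varepsilon=0$. In round $j$, all estimates are accurate to $2^{-j}$ with probability at least $1-\delta8^{-j}$. An accurate round cannot return a suboptimal policy, so the error probability is at most $\delta/7$.

If also $\Delta>0$, choose $j_0\ge1$ with $2^{2-j_0}<\Delta$. Every accurate round $j\ge j_0$ stops the procedure. Its expected length is thus at most
$$\sum_{j\le j_0}m_j+\sum_{j>j_0}8^{-(j-1)}m_j=O(L).$$

In summary, the fallback errs with probability at most $\delta/2$. Its expected length is $O(L)$ whenever $T^\star(P)<\infty$.

### D.2. Correctness

Let $Q\in\mathcal E$ be the true environment, and condition on the pilot. If the selected answer $\hat\pi$ is not $\varepsilon$-optimal, then $Q\in\mathrm{Alt}(\hat\pi,\pi)$ for some $\pi$. By Lemma 1,
$$\prod_{i\le t}\frac{f_\pi(\tau^i)}{\mu(\tau^i)}$$
is a nonnegative supermartingale that starts at one. By Ville's inequality, it reaches $e^L$ with probability at most $e^{-L}=\delta/2$. Adding the error probability of the fallback proves $\delta$-correctness.

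When $\varepsilon>0$, the pilot, the test and the fallback each use at most $n_0$ episodes. Hence $N\le3n_0$.

### D.3. Expected Number of Episodes

We may assume that $\Gamma=\Gamma(P)>0$. Fix $\eta\in(0,\Gamma/4]$. As $\delta\to0$, both $L$ and the level $k$ tend to infinity.

**The set $\mathcal C_k$ contains a good certificate.** By Theorem 2, some regular certificate $(\hat\pi,\mu,(f_\pi,\lambda_\pi)_\pi)$ has growth greater than $\Gamma-\eta/2$. Obtain $\mu^k$ by evaluating the kernels of $\mu$ at a fixed representative of each part. Let $f_\pi^k$ equal the infimum of $f_\pi$ on each block. By uniform continuity, $\mu^k\to\mu$, $f^k_\pi\to f_\pi$ and $g^k_\pi\to g_\pi$ uniformly.

Put $\xi_\pi=\lambda_\pi|\mathcal A|^H\|g_\pi-g^k_\pi\|_\infty$, which tends to zero. The functional $U$ is monotone and satisfies $U(\varphi+x)=U(\varphi)+x|\mathcal A|^H$ for constants $x$. Hence
$$U(f^k_\pi-\lambda_\pi g^k_\pi)\le1+\xi_\pi+\lambda_\pi\varepsilon.$$
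Dividing $f_\pi^k$ and $\lambda_\pi$ by $1+\xi_\pi$ gives the second constraint in (7). The first constraint holds for large $L$, because $\mu$ and $f_\pi$ are bounded and bounded away from zero. For the same reason, the growth converges to that of the original certificate. So, for small $\delta$, the set $\mathcal C_k$ contains a certificate with growth at least $\Gamma-\eta/2$.

**The dual update finds a good certificate.** By Hoeffding's inequality, the pilot frequency of every block is within $L^{-1/4}$ of its probability under $uP$, except with probability at most $2L^{1/8}\exp(-2L^{1/4})$.

For certificates in $\mathcal C_k$, the integrands in (4) are constant on blocks and bounded in absolute value by $\log L$. Outside the exceptional event, therefore,
$$\sup_{c\in\mathcal C_k}\big|\mathrm{Dual}(c,\hat P)-\mathrm{Dual}(c,P)\big|\le|\mathcal A|^HK_kL^{-1/4}\log L\le|\mathcal A|^HL^{-1/8}\log L.$$
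The right side tends to zero. For small $\delta$, the selected certificate then has growth at least $\Gamma-\eta$ under $P$.

**The test stops on time.** Let $t=\lceil L/(\Gamma-2\eta)\rceil$, so that $t\le2L/\Gamma+1$. If $\varepsilon>0$, Proposition 2 gives $t\le4\kappa H^2L/\varepsilon^2+1\le n_0$. If $\varepsilon=0$, then $t\le n_0$ for small $\delta$.

Condition on a pilot that selects a certificate with growth at least $\Gamma-\eta$. Each sum in (8) has independent increments in $[-\log L,\log L]$ with mean at least $\Gamma-\eta$. By Hoeffding's inequality, the test fails to stop by episode $t$ with probability at most
$$|\Pi|\exp\big(-t\eta^2/(2\log^2L)\big).$$

Both exceptional probabilities are $o(L^{-2})$. On the exceptional events, the test uses at most $n_0=O(L^2)$ episodes. The fallback then uses fresh episodes, $O(L)$ of them in expectation. Hence
$$\mathbb E_P[N]\le\lceil L^{3/4}\rceil+\Big\lceil\frac L{\Gamma-2\eta}\Big\rceil+o(1).$$
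Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\eta\downarrow0$. ∎

## Appendix E. Proofs of the Statements in Section 4.1

Returns lie in $[0,H]$, so Pinsker's inequality gives, for every $\pi\in\Pi$,
$$\mathrm{KL}(\pi P\|\pi Q)\ge\frac{2\,\big(V^\pi(P)-V^\pi(Q)\big)^2}{H^2}. \tag{17}$$

### E.1. Proof of Proposition 1

Let $\mathcal S_h=[0,1]$ and $\mathcal A=\{0,1\}$. Let $\Pi$ consist of the $2^H$ policies that play a fixed action sequence. Under $P$, the states are independent and uniform, whatever the actions. All rewards are zero except $r_H$, which is Bernoulli with mean $1/2$. Assumption 1 holds, and every policy has value $1/2$.

**Markov alternatives.** Let $Q\in\mathrm{Alt}(\hat\pi,\pi)$ be an MDP. One of the two policies, say $\pi'$, has $|V^{\pi'}(Q)-1/2|\ge\varepsilon/2$. For any design, the chain rule gives
$$\mathrm{KL}(\mu P\|\mu Q)=\mathrm{KL}(P_0\|Q_0)+\sum_h\mathbb E_{\mu P}\,\mathrm{KL}\big(P_h(\cdot\mid s_h,a_h)\,\|\,Q_h(\cdot\mid s_h,a_h)\big).$$
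The law of $(s_h,a_h)$ under $uP$ is at least half its law under $\pi'P$. Together with (17), this yields
$$\mathrm{KL}(uP\|uQ)\ge\tfrac12\,\mathrm{KL}(\pi'P\|\pi'Q)\ge\frac{\varepsilon^2}{4H^2}.$$
Hence $T_{\mathrm{Markov}}(P)\le4H^2/\varepsilon^2$.

**General alternatives.** Fix any $\hat\pi$ and $\mu$. Among the $2^H-1$ action sequences other than that of $\hat\pi$, one has probability at most $1/(2^H-1)$ under $\mu P$. Let $\pi$ be the policy that plays it. Let $Q$ agree with $P$, except that $r_H$ is Bernoulli with mean $1/2+\varepsilon$ after this sequence. Then $Q\in\mathrm{Alt}(\hat\pi,\pi)$, and for $\varepsilon\le1/3$,
$$\mathrm{KL}(\mu P\|\mu Q)\le\frac{-\frac12\log(1-4\varepsilon^2)}{2^H-1}\le\frac{4\varepsilon^2}{2^H-1}.$$
Hence $T^\star(P)\ge(2^H-1)/(4\varepsilon^2)$. ∎

### E.2. Proof of Proposition 2

Let $\chi(\tau)=\max_{\pi\in\Pi}\pi(\tau)$. In a deterministic environment $Q$, the integral $\int\chi\,dQ$ counts the distinct trajectories produced by $\Pi$. By Lemma 2(2), $\kappa=U(\chi)$.

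Let $U_h$ be the partial values from Appendix B.3 for $\varphi=\chi$, and define
$$\mu^\circ_h(a\mid\tau_{h-1})=\frac{U_h(\tau_{h-1},a)}{\sum_{a'}U_h(\tau_{h-1},a')}.$$
Use the uniform law when the denominator vanishes. If $\chi(\tau)=1$, then every $U_h$ along $\tau$ is at least one. By (13),
$$\mu^\circ(\tau)\ge\prod_{h=1}^H\frac{U_h}{U_{h-1}}=\frac{U_H}{\kappa}\ge\frac1\kappa.$$
Thus $\mu^\circ\ge\pi/\kappa$ for all $\pi\in\Pi$.

Let $p$ and $q$ be the densities of $P$ and $Q$ with respect to $\nu=P+Q$. Since $\mu P$ and $\mu Q$ are probability measures,
$$\mathrm{KL}(\mu P\|\mu Q)=\int\mu\,\big(p\log(p/q)-p+q\big)\,d\nu.$$
The expression in parentheses is nonnegative. It follows that $\mathrm{KL}(\mu^\circ P\|\mu^\circ Q)\ge\mathrm{KL}(\pi P\|\pi Q)/\kappa$ for every $\pi\in\Pi$.

Finally, let $\hat\pi$ be a best policy in $P$, and let $Q\in\mathrm{Alt}(\hat\pi,\pi)$. Between $P$ and $Q$, the value of $\hat\pi$ or of $\pi$ changes by at least $(\varepsilon+\Delta)/2$. By (17),
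$$\mathrm{KL}(\mu^\circ P\|\mu^\circ Q)\ge\frac{(\varepsilon+\Delta)^2}{2\kappa H^2}.$$
Using $\hat\pi$ and $\mu^\circ$ in (1) completes the proof. ∎
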